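# A short proof of convergence and global optimality for Wasserstein–Fisher–Rao descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wang et al. (2026) on explicit Wasserstein–Fisher–Rao descent for Gaussian location mixtures. From every initial probability measure, the iterates have finite bounded-Lipschitz length and converge to a stationary measure. From an initial measure with full support, the limit maximizes the likelihood.

The proof involves no truncation. An atom that escapes to infinity is described by its kernel values instead of its position, so the local Łojasiewicz inequality applies to the exact loss at one point of a Euclidean space. Global optimality follows directly from finite length, without the conditional optimality theorem of Yan, Wang and Rigollet.

## 1. Introduction

Nonparametric maximum likelihood for a Gaussian location mixture is an optimization problem over probability measures. The Wasserstein–Fisher–Rao (WFR) descent of Yan, Wang and Rigollet (2024) approaches it by alternately moving and reweighting mass. This paper gives a simpler proof that the iteration converges.

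Fix $N,d\ge1$ and observations $X_1,\dots,X_N\in\mathbb R^d$. Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and put $\psi_i(x)=\phi(x-X_i)$. For a Borel probability measure $\rho\in\mathcal P(\mathbb R^d)$, the fitted values, loss and score are

$$
a_i(\rho)=\int\psi_i\,d\rho,\qquad
L(\rho)=-\frac1N\sum_{i=1}^N\log a_i(\rho),\qquad
g_\rho=\frac1N\sum_{i=1}^N\frac{\psi_i}{a_i(\rho)}.
\tag{1.1}
$$

Note that $\int g_\rho\,d\rho=1$. Write $L^*$ for the infimum of $L$ over $\mathcal P(\mathbb R^d)$. One iteration with step size $\eta$ consists of a transport step and a reaction step:

$$
\widetilde\rho_n=(T_n)_\#\rho_n,\qquad T_n(x)=x+\eta\nabla g_n(x),
\tag{1.2}
$$

$$
\rho_{n+1}=h_n\widetilde\rho_n,\qquad h_n=1-\eta+\eta\widetilde g_n.
\tag{1.3}
$$

Here and below, $g_n=g_{\rho_n}$ and $\widetilde g_n=g_{\widetilde\rho_n}$.

For small steps and a full-support initialization, Yan, Wang and Rigollet (2024, Theorem 2) showed that the weak limit of $(\rho_n)$ minimizes $L$, provided that the limit exists. Wang et al. (2026, Theorem 2.1) proved that it exists for every initialization, and that the trajectory has finite length. We prove their Theorem 2.1 in full. Two changes make the argument simpler.

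The first concerns the mass near infinity. To obtain a Łojasiewicz inequality, Wang et al. restrict the measure to a ball and compress the retained part to finitely many atoms. The restriction perturbs the fitted values, the loss, the score and its gradient. They estimate each error, and then apply a gradient inequality made uniform over a compact level set in an analytic manifold.

We compress the whole measure, which changes neither the loss nor the dissipation. If the desired inequality failed along a sequence, then along a subsequence each atom would either converge or escape to infinity. For an escaping atom at $x$, we use $(\psi_1(x),\dots,\psi_N(x))$ as its coordinate. This vector converges to zero, and the loss is analytic in it. The derivative in this coordinate is proportional to the weight of the atom, which the dissipation controls. All coordinates now converge, and the local Łojasiewicz inequality at their limit gives a contradiction. No error terms arise.

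The second change concerns optimality, for which Wang et al. invoke the conditional theorem above. That theorem assumes only weak convergence, and finite length makes a much shorter argument available. The scores have summable increments, so their superlevel sets trap mass once the level is corrected by the remaining length. At levels above one the trapped mass grows geometrically. Under full support, these sets must therefore be empty.

### 1.1. Related work and attribution

The closest work is Wang et al. (2026), which contains the only earlier proof of the theorem that we know. We keep their central idea: match the dissipation as well as the fitted values by an atomic measure, and apply the Łojasiewicz inequality with square roots of the weights as coordinates. Section 3.1 condenses estimates from their Appendix A, where the descent argument is credited to Yan, Wang and Rigollet (2024). No result of either paper is assumed here. The counterexamples of Wang et al. for resampled particles and pure transport are separate results, and we do not revisit them.

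The reduction to finitely many atoms is the theorem of Richter (1957); see also Bayer and Teichmann (2006). Squared weights with a penalty on the total mass are standard in conic particle descent (Chizat, 2022). Wang et al. also mention the penalized likelihood, although their proof works on a sphere. The passage from a gradient inequality to finite length goes back to Łojasiewicz (1963). For discrete iterations, see Absil, Mahony and Andrews (2005) and Attouch and Bolte (2009).

Ruling out a suboptimal limit through the growth of trapped mass is the method of Chizat and Bach (2018), developed further by Petit, Poon and Peyré (2026). Their trapping regions are built from the first variation at the limit, typically by choosing a regular value. The regions in Section 5 move with the iteration and need no regular value. Bounding the likelihood gap by the maximum of the score is classical (Lindsay, 1983). For the Fisher–Rao flow without transport, Gupta and Mukherjee (2026) obtain explicit rates for this gap.

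Section 2 states the theorem and the two classical results on which the proof relies. Section 3 establishes the descent estimates and the gradient inequality. Section 4 deduces convergence and stationarity, and Section 5 proves optimality.

## 2. Main result

Put $M=\phi(0)$ and $D_X=\max_{i,j}|X_i-X_j|$. For an initial measure $\rho_0$, set

$$
b=e^{-L(\rho_0)}\le M,\qquad
r_0=\sqrt{2\log(2M/b)},\qquad
c_0=\frac b2\,e^{-(r_0+D_X)^2/2}.
\tag{2.1}
$$

The step-size threshold of Wang et al. (2026) is $\eta_0=c_0/(M_2+M_1^2/c_0)$, where $M_1=\sup|\nabla\phi|$ and $M_2=\sup\|\nabla^2\phi\|_{\rm op}$. Since $\nabla^2\phi(0)=-MI$, we have

$$
\eta_0\le c_0/M\le 1/2.
\tag{2.2}
$$

The bounded-Lipschitz distance $d_{\rm BL}(\mu,\nu)$ is the supremum of $|\int f\,d\mu-\int f\,d\nu|$ over functions with $\|f\|_\infty\le1$ and $\operatorname{Lip}(f)\le1$.

**Theorem 2.1.** *Let $\rho_0\in\mathcal P(\mathbb R^d)$ be arbitrary, and let $0<\eta\le c_0/M$. In particular, every $\eta\in(0,\eta_0]$ is allowed. Then the iterates (1.2)–(1.3) are probability measures, and the following hold.*

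1. *The trajectory has finite length: $\sum_{n\ge0}d_{\rm BL}(\rho_{n+1},\rho_n)<\infty$.*
2. *The sequence $(\rho_n)$ converges weakly to some $\widehat\rho\in\mathcal P(\mathbb R^d)$. Moreover, $g_{\widehat\rho}=1$ and $\nabla g_{\widehat\rho}=0$ hold $\widehat\rho$-almost everywhere.*
3. *If $\operatorname{supp}\rho_0=\mathbb R^d$, then $L(\widehat\rho)=L^*$.*

Apart from elementary analysis and convexity, the proof uses two facts.

**Łojasiewicz inequality** (Łojasiewicz, 1963; Bierstone and Milman, 1988, Proposition 6.8). If $H$ is real analytic near $z_*\in\mathbb R^m$, there are $\theta\in(0,1)$ and $C<\infty$ such that

$$
|H(z)-H(z_*)|^\theta\le C|\nabla H(z)|\qquad\text{for all } z \text{ near } z_*.
\tag{2.3}
$$

**Completeness** (Dudley, 2002, Theorem 11.3.3 and Corollary 11.5.5). The space $(\mathcal P(\mathbb R^d),d_{\rm BL})$ is complete, and convergence in it is weak convergence.

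## 3. A gradient inequality by compression without truncation

Fix $\rho_0$ and $\eta$ as in Theorem 2.1. Define the sublevel set and the dissipation by

$$
\mathcal S=\{\mu\in\mathcal P(\mathbb R^d):L(\mu)\le L(\rho_0)\},\qquad
\mathcal D(\mu)=\int\bigl\{|\nabla g_\mu|^2+(g_\mu-1)^2\bigr\}\,d\mu .
$$

### 3.1. Descent and dissipation in one iteration

**Lemma 3.1 (Sublevel bounds).** *If $\mu\in\mathcal S$, then $c_0\le a_i(\mu)\le M$ for all $i$, and $0<\eta g_\mu\le1$. With $\Lambda=(M/c_0)^2$,*

$$
|g_\mu(x)-g_\nu(y)|\le\Lambda\{d_{\rm BL}(\mu,\nu)+|x-y|\}
\qquad(\mu,\nu\in\mathcal S,\ x,y\in\mathbb R^d).
\tag{3.1}
$$

*Proof.* The geometric mean of the fitted values is at least $b$, so $a_j(\mu)\ge b$ for some $j$. For all $i$ and $x$,

$$
\psi_i(x)\ge e^{-(r_0+D_X)^2/2}\{\psi_j(x)-b/2\}.
$$

Indeed, the right side is negative when $|x-X_j|>r_0$. Otherwise $|x-X_i|\le r_0+D_X$, and we use $\psi_j\le M$. Integration gives $a_i(\mu)\ge c_0$, and hence $\eta g_\mu\le\eta M/c_0\le1$.

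The function $\psi_i/M$ is bounded by one and is $1$-Lipschitz. Thus $a_i(\mu)\le M$ and $|a_i(\mu)^{-1}-a_i(\nu)^{-1}|\le Mc_0^{-2}d_{\rm BL}(\mu,\nu)$. Also, $g_\nu$ is $(M/c_0)$-Lipschitz. Together these give (3.1). ∎

Denote the decrease of the loss and the length of iteration $n$ by

$$
\Delta_n=L(\rho_n)-L(\rho_{n+1}),\qquad
\ell_n=d_{\rm BL}(\rho_n,\widetilde\rho_n)+d_{\rm BL}(\widetilde\rho_n,\rho_{n+1}).
$$

**Proposition 3.2 (One iteration).** *For every $n$, the measures $\rho_n$ and $\widetilde\rho_n$ belong to $\mathcal S$, and $\Delta_n\ge0$. There is a constant $C_1$, independent of $n$, such that*

$$
\ell_n+\sqrt{\mathcal D(\rho_n)}\le C_1\sqrt{\Delta_n}.
\tag{3.2}
$$

*Proof.* One inequality covers both substeps. Let $\mu\in\mathcal P(\mathbb R^d)$ and $\mu'=(\mathrm{id}+v)_\#(h\mu)$, where $v$ and $\log h$ are bounded and continuous, and $\int h\,d\mu=1$. Then

$$
\frac{a_i(\mu')}{a_i(\mu)}
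=\int \exp\bigl\{\log h+(X_i-x)\cdot v-\tfrac12|v|^2\bigr\}\,\frac{\psi_i\,d\mu}{a_i(\mu)}.
$$

The exponent is integrable for the probability measure $\psi_i\mu/a_i(\mu)$, because $(X_i-x)\psi_i=\nabla\psi_i$ is bounded. Take logarithms, apply Jensen's inequality and average over $i$. This gives

$$
L(\mu)-L(\mu')\ge\int\bigl\{g_\mu\log h+\nabla g_\mu\cdot v-\tfrac12g_\mu|v|^2\bigr\}\,d\mu.
\tag{3.3}
$$

Assume inductively that $\rho_n\in\mathcal S$, and put

$$
G_n=\int|\nabla g_n|^2\,d\rho_n,\qquad R_n=\int(\widetilde g_n-1)^2\,d\widetilde\rho_n.
$$

For the transport step, take $h=1$ and $v=\eta\nabla g_n$ in (3.3). Since $\eta g_n\le1$, we get $L(\rho_n)-L(\widetilde\rho_n)\ge\eta G_n/2$. In particular, $\widetilde\rho_n\in\mathcal S$.

It follows that $1/2\le h_n\le2$. Since $\int h_n\,d\widetilde\rho_n=1$, the measure $\rho_{n+1}$ is a probability measure. From $\log t\ge(t-1)/t$ and $\eta\le1/2$,

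$$
\widetilde g_n\log h_n\ge\frac{\widetilde g_n(h_n-1)}{h_n}
=h_n-1+\frac{\eta(1-\eta)}{h_n}(\widetilde g_n-1)^2
\ge h_n-1+\frac\eta4(\widetilde g_n-1)^2.
$$

So (3.3) with $h=h_n$ and $v=0$ gives $L(\widetilde\rho_n)-L(\rho_{n+1})\ge\eta R_n/4$. This closes the induction and shows that

$$
G_n+R_n\le4\Delta_n/\eta.
\tag{3.4}
$$

By the definition of $d_{\rm BL}$ and the Cauchy–Schwarz inequality,

$$
d_{\rm BL}(\rho_n,\widetilde\rho_n)\le\int|T_n-\mathrm{id}|\,d\rho_n\le\eta\sqrt{G_n},\qquad
d_{\rm BL}(\widetilde\rho_n,\rho_{n+1})\le\int|h_n-1|\,d\widetilde\rho_n\le\eta\sqrt{R_n}.
$$

Hence (3.1) gives $|g_n-1|\le|\widetilde g_n\circ T_n-1|+\Lambda\eta(\sqrt{G_n}+|\nabla g_n|)$. Taking norms in $L^2(\rho_n)$,

$$
\|g_n-1\|_{L^2(\rho_n)}\le\sqrt{R_n}+2\Lambda\eta\sqrt{G_n}.
$$

Since $\mathcal D(\rho_n)=G_n+\|g_n-1\|_{L^2(\rho_n)}^2$, these bounds and (3.4) prove (3.2). ∎

### 3.2. Atomic representation of the loss and dissipation

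**Lemma 3.3 (Finitely many moments).** *The functionals $L$ and $\mathcal D$ are weakly continuous on $\mathcal P(\mathbb R^d)$. For every $\mu\in\mathcal P(\mathbb R^d)$, some probability measure supported on at most $K=N^2+N+1$ points has the same loss and the same dissipation as $\mu$.*

*Proof.* Expanding the squares and using $\int g_\mu\,d\mu=1$, we find

$$
\mathcal D(\mu)=\frac1{N^2}\sum_{i,j=1}^N
\frac{\int(\psi_i\psi_j+\nabla\psi_i\cdot\nabla\psi_j)\,d\mu}{a_i(\mu)\,a_j(\mu)}-1.
$$

Thus $L(\mu)$ and $\mathcal D(\mu)$ are continuous functions of $\bar F=\int F\,d\mu$, for one bounded continuous map $F:\mathbb R^d\to\mathbb R^{N^2+N}$. This proves weak continuity.

The second assertion is Richter's theorem for $F$, whose proof we recall. Among Borel sets $E$ with $\mu(E)=1$, choose one for which the linear span $V$ of $F(E)-\bar F$ has the least dimension. If $\bar F\notin\operatorname{conv}F(E)$, separation in $V$ gives a nonzero $u\in V$ with $u\cdot(F-\bar F)\ge0$ on $E$. This function has integral zero, so it vanishes on a subset of $E$ of full measure. That contradicts minimality. Hence $\bar F\in\operatorname{conv}F(E)$, and Carathéodory's theorem writes $\bar F$ as a convex combination of $K$ values of $F$. ∎

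### 3.3. Coordinates for atoms that escape to infinity

**Proposition 3.4 (Gradient inequality).** *For every $\lambda\in\mathbb R$ there is $\varepsilon\in(0,1)$ such that*

$$
|L(\mu)-\lambda|^{1-\varepsilon}\le\sqrt{\mathcal D(\mu)}
\qquad\text{whenever }\mu\in\mathcal S\text{ and }|L(\mu)-\lambda|\le\varepsilon.
\tag{3.5}
$$

*Proof.* Suppose not. For each $k\ge2$ there is then $\mu_k\in\mathcal S$ such that $\gamma_k=|L(\mu_k)-\lambda|$ satisfies

$$
0<\gamma_k\le1/k,\qquad \sqrt{\mathcal D(\mu_k)}<\gamma_k^{1-1/k}.
\tag{3.6}
$$

By Lemma 3.3 we may take $\mu_k=\sum_{j=1}^Ks_{k,j}^2\delta_{x_{k,j}}$, with $s_{k,j}\in[0,1]$. Pass to a subsequence and relabel the atoms so that every $s_{k,j}$ converges, $x_{k,j}$ converges for $j\le J$, and $|x_{k,j}|\to\infty$ for $j>J$.

Write $\psi=(\psi_1,\dots,\psi_N)$ and $\Phi(a)=-N^{-1}\sum_i\log a_i$. For $z=(s,x,y)$ in $\mathbb R^K\times(\mathbb R^d)^J\times(\mathbb R^N)^{K-J}$, define

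$$
H(z)=\Phi\Bigl(\sum_{j\le J}s_j^2\,\psi(x_j)+\sum_{j>J}s_j^2\,y_j\Bigr)+|s|^2-1.
$$

This function is real analytic on the open set where the argument of $\Phi$ has positive entries.

Let $z_k$ have coordinates $s_j=s_{k,j}$ for all $j$, $x_j=x_{k,j}$ for $j\le J$, and $y_j=\psi(x_{k,j})$ for $j>J$. Since $\psi$ vanishes at infinity, $z_k$ converges to a point $z_*$. At $z_k$ the argument of $\Phi$ is exactly the fitted vector $a(\mu_k)\in[c_0,M]^N$. Therefore $H$ is analytic near $z_*$, and

$$
H(z_k)=L(\mu_k),\qquad H(z_*)=\lambda.
$$

Because $g_\mu=-\nabla\Phi(a(\mu))\cdot\psi$, the derivatives at $z_k$ are

$$
\begin{aligned}
\partial_{s_j}H&=2s_{k,j}\{1-g_{\mu_k}(x_{k,j})\} &&(1\le j\le K),\\
\nabla_{x_j}H&=-s_{k,j}^2\,\nabla g_{\mu_k}(x_{k,j}) &&(j\le J),\\
\nabla_{y_j}H&=s_{k,j}^2\,\nabla\Phi(a(\mu_k)) &&(j>J).
\end{aligned}
$$

As $s_{k,j}\le1$, the first two lines contribute at most $4\mathcal D(\mu_k)$ to $|\nabla H(z_k)|^2$. For $j>J$ we have $g_{\mu_k}(x_{k,j})\le|\psi(x_{k,j})|/c_0\le1/2$ once $k$ is large. Since $|\nabla\Phi(a(\mu_k))|\le1/c_0$, it follows that

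$$
|\nabla_{y_j}H(z_k)|^2\le c_0^{-2}s_{k,j}^2\le4c_0^{-2}s_{k,j}^2\{1-g_{\mu_k}(x_{k,j})\}^2.
$$

Summing over $j$ gives $|\nabla H(z_k)|^2\le4(1+c_0^{-2})\,\mathcal D(\mu_k)$.

Now apply (2.3) at $z_*$. With (3.6), it gives constants $\theta<1$ and $C'$ such that

$$
\gamma_k^\theta\le C'\sqrt{\mathcal D(\mu_k)}\le C'\gamma_k^{1-1/k}
$$

for all large $k$ in the subsequence. This is impossible, since $0<\gamma_k\to0$ and $1-1/k\to1>\theta$. ∎

## 4. Finite length and stationarity of the limit

*Proof of parts 1 and 2 of Theorem 2.1.* By Proposition 3.2 and the bound $L\ge-\log M$, the losses decrease to a finite limit $L_\infty$. Put $e_n=L(\rho_n)-L_\infty$, so that $\Delta_n=e_n-e_{n+1}$.

Apply Proposition 3.4 with $\lambda=L_\infty$. Together with (3.2), it gives $e_n^{1-\varepsilon}\le C_1\sqrt{\Delta_n}$ for all large $n$. For such $n$ with $e_n>0$, concavity of $t\mapsto t^\varepsilon$ yields

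$$
e_n^\varepsilon-e_{n+1}^\varepsilon\ge\frac{\varepsilon\Delta_n}{e_n^{1-\varepsilon}}\ge\frac{\varepsilon}{C_1}\sqrt{\Delta_n}.
$$

If $e_n=0$, both outer terms vanish. The left side telescopes, so $\sum_n\sqrt{\Delta_n}<\infty$. By (3.2),

$$
\sum_{n\ge0}\ell_n<\infty,\qquad \mathcal D(\rho_n)\longrightarrow0.
\tag{4.1}
$$

Since $d_{\rm BL}(\rho_{n+1},\rho_n)\le\ell_n$, part 1 follows. By completeness, $\rho_n$ converges weakly to a probability measure $\widehat\rho$. Lemma 3.3 gives $L(\widehat\rho)=L_\infty$ and $\mathcal D(\widehat\rho)=0$. The last identity is the stationarity claimed in part 2. ∎

## 5. Global optimality from a full-support initialization

Put $\tau_n=\Lambda\sum_{k\ge n}\ell_k$. By (4.1), these numbers are finite and tend to zero. Since $L(\rho_n)\to L(\widehat\rho)$, the next proposition proves part 3 and completes the proof of Theorem 2.1.

**Proposition 5.1 (The remaining length bounds the likelihood gap).** *If $\operatorname{supp}\rho_0=\mathbb R^d$, then for every $n\ge0$,*

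$$
L(\rho_n)-L^*\le\sup_xg_n(x)-1\le\tau_n.
\tag{5.1}
$$

*Proof.* For any $\nu\in\mathcal P(\mathbb R^d)$, the bound $\log t\le t-1$ gives

$$
L(\rho_n)-L(\nu)=\frac1N\sum_i\log\frac{a_i(\nu)}{a_i(\rho_n)}\le\int g_n\,d\nu-1.
$$

This proves the first inequality. The second uses two properties of $T_n$.

First, $T_n$ is onto. Given $y$, the coercive function $x\mapsto|x-y|^2/2+\eta g_n(x)$ has a minimizer, and $T_n(x)=y$ there. The preimage under $T_n$ of a nonempty open set is therefore nonempty and open. Since $h_n\ge1/2$, every $\rho_n$ has full support by induction.

Second, $T_n$ does not decrease $g_n$. Indeed, $\nabla^2\psi_i\succeq-\psi_iI$, so $\nabla^2g_n\succeq-g_nI\succeq-\eta^{-1}I$ everywhere. Taylor's formula gives

$$
g_n(T_n(x))\ge g_n(x)+\tfrac\eta2|\nabla g_n(x)|^2\ge g_n(x).
\tag{5.2}
$$

Fix $\delta>0$ and consider the open sets

$$
U_n=\{x:g_n(x)>1+\delta+\tau_n\}.
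$$

By (5.2), $T_n(U_n)\subseteq U_n$, so $\widetilde\rho_n(U_n)\ge\rho_n(U_n)$. By (3.1), both $\widetilde g_n$ and $g_{n+1}$ differ from $g_n$ by at most $\Lambda\ell_n=\tau_n-\tau_{n+1}$. Both therefore exceed $1+\delta+\tau_{n+1}$ on $U_n$. Hence $h_n\ge1+\eta\delta$ on $U_n$, and $U_n\subseteq U_{n+1}$. Consequently,

$$
\rho_{n+1}(U_{n+1})\ge\int_{U_n}h_n\,d\widetilde\rho_n\ge(1+\eta\delta)\,\rho_n(U_n)\qquad(n\ge0).
$$

These masses never exceed one, so they are all zero. By full support, every $U_n$ is empty. Letting $\delta\downarrow0$ gives $g_n\le1+\tau_n$. ∎

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **16** 531–547.

Attouch, H. and Bolte, J. (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* **116** 5–16.

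Bayer, C. and Teichmann, J. (2006). The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* **134** 3035–3040.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67** 5–42.

Chizat, L. (2022). Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.* **194** 487–532.

Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *Adv. Neural Inf. Process. Syst.* **31**.

Dudley, R. M. (2002). *Real Analysis and Probability.* Cambridge Univ. Press.

Gupta, P. and Mukherjee, S. (2026). Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows. arXiv:2611.19882.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

Łojasiewicz, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles (Paris, 1962)* 87–89. CNRS, Paris.

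Petit, R., Poon, C. and Peyré, G. (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Deutsch. Ges. Versicherungsmath.* **3** 147–162.

Wang, X., Jiang, Z., Li, Z., Liu, M., Wang, Y. and Yang, J. (2026). Convergence and global optimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures. arXiv:2611.14428.

Yan, Y., Wang, K. and Rigollet, P. (2024). Learning Gaussian mixtures using the Wasserstein–Fisher–Rao gradient flow. *Ann. Statist.* **52** 1774–1795.
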